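# Testing Boolean halfspaces to relative error with $\tilde O(\sqrt n)$ oracle calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relative-error tester has membership queries to $f$ and uniformly random satisfying assignments of $f$. It measures distance as a fraction of the number of satisfying assignments. Chen, De, Huang, Nadimpalli, Servedio and Yang gave sublinear testers for halfspaces in the Gaussian version of this model, as a step toward the Boolean cube. On the cube, the bounds they record are $\tilde\Omega(\log n)$ and $\mathrm{poly}(n/\varepsilon)$.

We show that halfspaces over $\{0,1\}^n$ can be tested with $\sqrt n\cdot\mathrm{poly}(\log n,1/\varepsilon)$ oracle calls, with no information about the density of $f$. Given a lower bound $p_{\min}$ on the density, $\mathrm{poly}(\log n,\log(1/p_{\min}),1/\varepsilon)$ calls suffice. The testers are adaptive and two-sided, and we bound oracle calls rather than running time.

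## 1 Introduction

In standard property testing [GGR98], the distance between two Boolean functions is the fraction of all inputs on which they differ. Every function with few satisfying assignments is then close to zero, whatever its structure. The *relative-error* model of [CDH+25] uses instead
$$\mathrm{reldist}(f,g)=\frac{|f^{-1}(1)\,\triangle\, g^{-1}(1)|}{|f^{-1}(1)|}.$$
The tester may call a membership oracle $\mathrm{MQ}(f)$ and an oracle $\mathrm{SAMP}(f)$ that returns a uniform element of $f^{-1}(1)$. With probability $9/10$, an *$\varepsilon$-tester* must accept members of the class and reject functions at relative distance at least $\varepsilon$ from every member. Throughout, $f\not\equiv0$.

**Relative-error testability of well-studied classes.** For monotone functions, conjunctions, decision lists, juntas and DNF formulas, the costs in the two models are polynomially related (see Table 1 of [CDH+26a]). Halfspaces behave differently. They have $\mathrm{poly}(1/\varepsilon)$-query standard testers [MORS10], but need $\tilde\Omega(\log n)$ calls in relative error [CDH+26a]. The upper bound noted there, $\mathrm{poly}(n/\varepsilon)$, comes from learning [DDS15].

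**The Gaussian case.** The question of [CDH+26b] is whether a sublinear number of calls suffices. That paper answers it under the Gaussian measure, with two bounds relevant here:

- If the volume $p$ is accurately known, $\mathrm{poly}(\log(1/p),1/\varepsilon)$ calls suffice.
- If only $p\ge p_{\min}$ is known, $\sqrt n\cdot\mathrm{poly}(\log(1/p_{\min}),1/\varepsilon)$ calls suffice.

These proofs use the fact that Gaussian halfspaces of equal volume are rotations of one another. The cube has no such symmetry. Moreover, $\log(1/p)$ can be of order $n$ there, so even a literal analogue of these bounds would not be sublinear.

### 1.1 Our contributions: Sublinear testing over the Boolean cube

We answer the question on the cube, for functions of every density.

**Theorem 1 (Boolean halfspace testing for unknown density).** There is a relative-error $\varepsilon$-tester for halfspaces over $\{0,1\}^n$ that makes $\sqrt n\cdot\mathrm{poly}(\log n,1/\varepsilon)$ calls to $\mathrm{SAMP}(f)$ and $\mathrm{MQ}(f)$.

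**Theorem 2 (Boolean halfspace testing with a density bound).** Given $p_{\min}\le|f^{-1}(1)|/2^n$, there is such a tester making $\mathrm{poly}(\log n,\log(1/p_{\min}),1/\varepsilon)$ calls.

*Remark.* Learning needs $\Omega(n)$ calls. For majority functions whose sign patterns form a good code, each sample or query carries $O(1)$ bits of information about the pattern. So at constant $\varepsilon$, Theorem 1 makes testing almost quadratically cheaper than learning. Our polynomials have large degree, and we do not claim that $\sqrt n$ is optimal.

## 2 Technical overview

Every halfspace $A$ has a scaling $\{v\cdot x\le\theta\}$ for which the uniform distribution on $A$ is at most $4n$ times the product distribution proportional to $e^{-v\cdot x}$. We distinguish two cases, according to whether $v\cdot x$ is smoothly distributed at unit scale, and give a tester for each. Both testers are sound for every $f$, so we accept if either one accepts.

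### 2.1 Smooth halfspaces

Split the coordinates into random blocks. The marginal of a random satisfying assignment on a block should be nearly a product distribution. Its *log-density* is then a linear function, and we use this function as our hypothesis without learning its coefficients.

Queries sort the assignments of a block into $\tilde O(\sqrt n)$ cells of interchangeable assignments, as in nuts-and-bolts sorting. Independence of two blocks then reduces to independence of their cells, which takes $\tilde O(\sqrt n)$ samples to test. The analysis of the quantum product test [HM13] turns independence across random cuts into full independence. An argument in the style of linearity testing [BLR93] then identifies the log-density, up to an affine map, with a function that we can evaluate.

### 2.2 The remaining halfspaces

Here ties matter, as they do for Hamming balls. We group the coordinates into a few classes by their marginals. The halfspace is close to a threshold of the class counts plus one nearly Gaussian linear form. This resembles the head-and-tail decomposition of [MORS10], and as in that paper we reach the degree-one part through the noise operator. We learn this low-dimensional hypothesis and check it by sampling from it.

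Coordinates with marginal below about $n^{-1/2}$ cannot all be classified. However, a sample contains only about $\sqrt n$ of them, so we classify them on demand.

## 3 Preliminaries

Write $A=f^{-1}(1)$, let $\mu$ be uniform on $A$, and set $L=\ln(4n)$. Put $b_i=\mu(x_i=1)$, and call $b(E)=\sum_{i\in E}b_i$ the *mass* of $E$. We write $\mu_S$ for the marginal on $S$, and $x^{ij}$ for $x$ with coordinates $i,j$ exchanged. The Gaussian density and distribution function are $\phi$ and $\Phi$.

The notation $\lesssim$ hides absolute constants, and $C_0$ is a sufficiently large constant. A tester that exceeds its budget rejects. We amplify estimates so that all those made by a procedure are accurate with probability $0.99$, and we condition on this.

Let $d_H(p,q)=\|\sqrt p-\sqrt q\|_2$. Besides the Bernstein, Berry–Esseen and FKG inequalities and VC uniform convergence, we use the following results.

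- **(T1)** [Hoe63] A sum drawn without replacement is dominated in convex order by the sum drawn with replacement.
- **(T2)** [DS87] Let $\Omega$ fix the number of ones in each of several disjoint sets $C$, and fix all other coordinates. Then $\mathrm{Var}_\Omega F\le\sum_C|C|^{-1}\sum_{i<j\in C}\mathbb E_\Omega(F(x)-F(x^{ij}))^2$.
- **(T3)** [CFS13, Prop. 4.5] Let $X$ be a variance-one sum of independent centered terms bounded by $\tau$. Then $\Pr[X\ge t]=(1\pm O(\tau(1+t^3)))\Phi(-t)$ for $0\le t\le\tau^{-1/3}$.
- **(T4)** [DKW18] Given $q$ on $N$ points, $O(\sqrt N/\alpha)$ samples of $p$ distinguish $\chi^2(p\|q)\le\alpha$ from $d_H^2(p,q)\ge C\alpha$, for an absolute constant $C$.
- **(T5)** [HM13] Let $p$ be a distribution on a cube. Suppose that for all but an $\alpha$ fraction of sets $S$, it is within $d_H^2\le\alpha$ of a distribution making $x_S$ and $x_{\bar S}$ independent. Then it is within $d_H^2\lesssim\alpha$ of a product distribution.

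To obtain (T5), recall the theorem of [HM13]: if a unit vector has largest squared overlap $1-e$ with a product vector, then its average purity over all cuts is $1-\Theta(e)$. Apply this to $\sqrt p$ and take absolute values.

### 3.1 Tilting a halfspace

Put $\pi(t)=1/(1+e^t)$ and $\mathrm{sp}(t)=\ln(1+e^{-t})$. The function $\mathrm{sp}$ is convex, decreasing and at least $\pi$. Let $\nu_v(x)=e^{-v\cdot x}/Z_v$. This is the product distribution with marginals $\pi(v_i)$, and $\ln Z_v=\sum_i\mathrm{sp}(v_i)$.

**Lemma 3.** Every nonempty halfspace can be written $A=\{v\cdot x\le\theta\}$ with $e^\theta Z_v\le4n|A|$, and hence $\mu\le4n\nu_v$. Moreover, either $\nu_v(A)=1/2$ or $\|v\|_1\le1$.

*Proof.* The quantity $e^\theta Z_v=\sum_xe^{\theta-v\cdot x}$ is invariant under complementing variables, so assume $v\ge0$. If $|A|\ge2^{n-1}$, scale $(v,\theta)$ nearly to zero. Otherwise, by continuity, scale so that $\nu_v(A)=1/2$. The Efron–Stein inequality gives
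$$\tfrac14\le\sum_i\nu_v\{x\notin A:\ x_i=1,\ x-e_i\in A\}\le n|A|e^{-\theta}/Z_v.\qquad\square$$

We always use this representation.

**Lemma 4.** Let $A$ be a halfspace.

(a) If $v_i\le v_j$, then $\mu(x^{ij}\notin A)=b_i-b_j$.

(b) Let $d\ge L$, $c\in[0,1]^n$ and $M=c\cdot b$. All but $e^{-d}|A|$ of the points with $v\cdot x\le\theta+d$ satisfy $|c\cdot x-M|\lesssim\sqrt{Md}+d$.

(c) If $b_i\le0.51$ on $E$, then $\sum_E\mathrm{sp}(v_i)\lesssim b(E)+L$. If also $b_i\ge1/n$ on $E$, then $|v_i|\lesssim L$ there, and $\Delta_i=v_i-\pi^{-1}(b_i)$ satisfies $\sum_Eb_i\Delta_i^2\lesssim L^2$.

*Proof.* (a) Swapping injects $A\cap\{x_i=0,x_j=1\}$ into $A\cap\{x_i=1,x_j=0\}$. The points it misses are exactly those that leave $A$ when swapped.

(b) Apply Bernstein's inequality under $\nu_v$ with failure probability $e^{-3d}$. Each point in question has probability at least $e^{-d}/(4n|A|)$, which gives the claim about the $\nu_v$-mean. Averaging over $A$ lets us replace that mean by $M$.

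(c) Superadditivity gives $\sum_i\mathrm{KL}(b_i\|\pi(v_i))\le\mathrm{KL}(\mu\|\nu_v)\le L$. For $b\le0.51$,
$$\mathrm{KL}(b\|\pi(t))\ge0.49\,\mathrm{sp}(t)-\pi(t)/e-b\ge0.1\,\mathrm{sp}(t)-b.$$
This proves the first claim. The bound $|v_i|\lesssim L$ follows from $\mu\le4n\nu_v$. Finally, the divergence is convex in $\Delta_i$, with second derivative $\gtrsim b_i$ on $[-1,1]$. It is therefore $\gtrsim b_i\min(\Delta_i^2,|\Delta_i|)\gtrsim b_i\Delta_i^2/L$. $\square$

### 3.2 Noise makes bounded functions linear

For a product distribution, let $\mathrm T_\eta$ keep each coordinate with probability $\eta$ and redraw it otherwise. Let $F^{=d}$ be the degree-$d$ part of $F$. The next lemma is a form of the projection bounds of Bourgain and Kwapień [Bou80, Kwa87].

**Lemma 5.** If $0\le F\le1$, $q\ge2$ and $\eta\le1/(16q)$, then $|\mathrm T_\eta F-\mathbb EF-\eta F^{=1}|\lesssim q^2\eta^2$ except with probability $e^{-q}$.

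*Proof.* For complex $u$, put $\psi(u)=|1+u|^q-1-q\,\mathrm{Re}\,u$. We claim that $\psi(wu)\le\psi(u)$ whenever $|w|\le1/(8q)$.

- For $|u|\le8$, Taylor's theorem and Bernoulli's inequality give $\psi(wu)\le2q^2|wu|^2\le q|u|^2/2\le\psi(u)$.
- For $|u|>8$, we have $\psi(wu)\le(1+|u|/16)^q+|u|/8\le(|u|-1)^q/2\le\psi(u)$.

Taking expectations for centered $u$ shows that $\mathrm T_w$ contracts $L^q$ in one coordinate, and hence in all. Cauchy's estimate gives $\|F^{=d}\|_q\le(8q)^d$. Sum over $d\ge2$ and apply Markov's inequality. $\square$

## 4 Testing smooth halfspaces

Let $T\asymp(C_0L/\varepsilon)^{100}$ be even, and set
$$D=T^{100},\qquad\alpha=T^{-3/2},\qquad\varepsilon'=T^{-1/100}.$$
In this section we assume $D\le n^{0.01}$. Define
$$\Psi_S(t)=\sum_{i\in S}\pi(v_i)(1-\pi(v_i))(1-\cos tv_i).$$
Call the halfspace *smooth* if $\Psi_{[n]}(t)\ge Dt^2$ for all $|t|\le D$.

**Proposition 6.** Smooth-Test makes $\sqrt n\,T^{O(1)}$ calls. With probability $0.97$, it accepts a smooth halfspace and rejects any $f$ that is $\varepsilon$-far from halfspaces.

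### 4.1 Algorithmic ingredients

A *context* for $S$ is an assignment $y$ to $\bar S$. It *accepts* $x_S$ if $f(x_S,y)=1$. An *$M$-index* on $S$ is a decision tree $\tau$ of contexts whose leaves, or *cells*, have $\mu$-probability $\Theta(1/M)$.

We build an index in rounds. In each round, route $MT^{11}$ fresh samples to the current leaves. At each leaf of empirical probability above $1/M$, take $T^{11}$ of its samples. Split the leaf by one of their contexts that accepts between 35% and 65% of them, and fail if there is none. The depth is $O(L)$ and the cost is $MT^{O(1)}$.

For the *swap test*, draw $x\sim\mu$, and draw $y\sim\mu$ conditioned on $\tau(y)=\tau(x)$ by rejection. Estimate, to within $\alpha/2$, the probability that exchanging $x_S$ and $y_S$ takes either point out of $A$. The test passes if the estimate is at most $\alpha$.

Let $\mathcal B_s$ be the law of $\mathrm{Bin}(4s^2,1/2)-2s^2$, and put $s_U=s\sqrt T$.

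> **Smooth-Test.** Try each power of two $s\in[T^{10},\sqrt n\,T^6]$, moving on when a step fails. Reject if none leads to acceptance.
>
> 1. Assign the coordinates independently and uniformly to blocks $S_1,\dots,S_T$. For $j\ge2$, build an $(s/T^3)$-index $\tau_j$ on $P_j=S_1\cup S_j$ and run the swap test.
> 2. For each $j\ge2$, repeat the following $\lceil3L/\alpha\rceil$ times. Split $P_j$ uniformly into two parts. Build and swap-test an $(s/T^3)$-index on each part, and estimate its cell probabilities within a factor $1\pm1/T$. Use (T4) to test the joint law of the two cells against the product of the estimates.
> 3. Build an $sT^3$-index on each $S_j$ and draw $sT^{10}$ samples. Search for maps $u_j$ from its cells to integers in $[-sL,sL]$, and maps $F_j$, with two properties. The empirical law of $u_j$ is within $d_H^2\le\alpha$ of $\mathcal B_s$. For $j\ge2$, we have $\tau_j=F_j(u_1+u_j)$ on all but an $\alpha$ fraction of the samples.
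> 4. Try both $U=\sum_ju_j$ and $U=-\sum_ju_j$. Let $\theta_U$ be the $(1-\varepsilon')$-quantile of $U$ on $T$ fresh samples. Accept if:
>    - $|\theta_U|\le s_U/2$;
>    - a $1-2\varepsilon'$ fraction of these samples have $\theta_U-T^7<U\le\theta_U$; and
>    - for each integer $m\in(\theta_U-2T^7,\theta_U]$, at most an $\varepsilon'$ fraction of $T$ draws from $\mu^\otimes$ conditioned on $U=m$ have $f=0$.

Here $\mu_j=\mu_{S_j}$ and $\mu^\otimes=\prod_j\mu_j$. One draw from $\mu^\otimes$ uses $T$ samples. By Lemma 9 below, conditioning on $U=m$ costs $O(s_U)$ draws in expectation. This gives the stated complexity.

### 4.2 Soundness

Write $[\![X]\!]=(\mathbb E\min(1,X^2))^{1/2}$. We use four elementary facts.

- It obeys the triangle inequality.
- It changes by at most $d_H$ when the underlying distribution changes.
- Under $p$, we have $[\![\ln(p/q)]\!]\lesssim d_H(p,q)$.
- If $[\![\ln p+g]\!]\le a$ under $p$ with $a$ small, then $p$ is within $d_H\lesssim a$ of the distribution proportional to $e^{-g}$ on $\{|\ln p+g|\le1\}$.

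**Lemma 7.** Suppose $\tau$ passes the swap test. Then $[\![\ln\mu_S+g(\tau)]\!]^2\lesssim\alpha$ for some function $g$. Also, there are distributions on the cells such that redrawing $x_S$ within its cell changes $\mu$ by $d_H^2\lesssim\alpha$.

*Proof.* View the part of $A$ in cell $c$ as a 0/1 matrix indexed by $(x_S,x_{\bar S})$, with singular values $\sigma_k$. Both swapped points lie in $A$ with probability
$$\frac{\sum\sigma_k^4}{(\sum\sigma_k^2)^2}\le\frac{\sigma_1^2}{\sum\sigma_k^2}.$$
Let $p_c,q_c$ be the entrywise squares of the nonnegative top singular vectors. Then $\mu'=\sum_c\mu(c)\,p_c\otimes q_c$ satisfies $d_H^2(\mu,\mu')\lesssim\alpha$. It is invariant under redrawing from $p_c$, which proves the second claim.

Since $\mu=1/|A|$ on $A$, under $\mu'$ we have
$$[\![\ln\mu'_S(x_S)+\ln q_c(x_{\bar S})+\ln|A|]\!]^2\lesssim\alpha.$$
Fixing the best $x_{\bar S}$ for each $c$ proves the first claim. $\square$

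**Lemma 8.** Suppose Steps 1–3 succeed. Then each $\mu_j$ is within $d_H^2\lesssim\alpha$ of a product distribution. There is also a single $\lambda\in\mathbb R$ such that each $\mu_j$ is within $d_H^2\lesssim L^5\alpha$ of a distribution $\tilde\nu_j$ proportional to $e^{-\lambda u_j}$ on its support.

*Proof.* Consider a cut that passes Step 2. Redraw each part within its cell, using Lemma 7. The two cells are nearly independent, so $\mu_{P_j}$ is within $d_H^2\lesssim\alpha$ of independence across the cut. Except with probability $n^{-2}$, Step 2 therefore succeeds only if this holds for a $1-\alpha$ fraction of all cuts. By (T5), $\mu_{P_j}$ is within $d_H^2\lesssim\alpha$ of a product distribution, and hence of $\mu_1\otimes\mu_j$.

For each $j$ there are $\exp(O(sT^3L))$ choices of $(u_1,u_j,F_j)$. So the conditions in Step 3 hold under $\mu$ with $O(\alpha)$ in place of $\alpha$. Lemma 7 now gives a function $g$ such that, under $\mu_1\otimes\mu_j$,
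$$[\![\ln\mu_1+\ln\mu_j+g(u_1+u_j)]\!]\lesssim\sqrt\alpha.$$
Fixing one block gives functions $g_j$ with $[\![\ln\mu_j+g_j(u_j)]\!]\lesssim\sqrt\alpha$ for all $j\ge1$. Thus for independent $B,B'\sim\mathcal B_s$,
$$[\![g_1(B)+g_j(B')-g(B+B')]\!]\lesssim\sqrt\alpha.$$

Let $h_0=\lfloor s/L\rfloor$. On $|B|\le s\sqrt L$, which has probability at least $1-\alpha$, a shift by $|h|\le h_0$ changes probabilities by only a constant factor. Compare the points $(B+h,B')$ and $(B,B'+h)$, and use independence. This gives numbers $c(h)$, which we may choose using $g_1$ alone, with
$$[\![g_j(B+h)-g_j(B)-c(h)]\!]\lesssim\sqrt\alpha\quad\text{for all }j\text{ and }|h|\le h_0.$$
Hence $|c(h+h')-c(h)-c(h')|\lesssim\sqrt\alpha$ whenever the arguments are in range.

Put $\lambda=c(h_0)/h_0$, and let $h\in[0,h_0]$ maximize $|c(h)-\lambda h|$. Doubling the smaller of $h$ and $h_0-h$ shows that this maximum is $O(\sqrt\alpha)$. So $\bar g(u)=g_j(u)-\lambda u$ changes by $[\![\cdot]\!]\lesssim\sqrt\alpha$ under each of these shifts.

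Cut $[-s\sqrt L,s\sqrt L]$ into $O(L^{3/2})$ windows of length $\lfloor h_0/2\rfloor$. Let $Y_k$ be independent copies of $B$ conditioned on window $k$, and let $p_k$ be that window's probability. Averaging over $h$ gives $p_k[\![\bar g(Y_k)-\bar g(Y_{k\pm1})]\!]^2\lesssim\alpha$. Chain these bounds toward the central window, along which $p_k$ increases. Summing over $k$ and fixing a central point gives $[\![\bar g(B)-c_j]\!]^2\lesssim L^5\alpha$ for a constant $c_j$. The fourth fact above now gives $\tilde\nu_j$. $\square$

Let $\nu_j$ be any product distributions with $d_H^2(\mu_j,\nu_j)\lesssim\alpha$. Put $\nu=\prod\nu_j$ and $\tilde\nu=\prod\tilde\nu_j$. The three distributions $\mu^\otimes,\nu,\tilde\nu$ are within $d_H^2\lesssim TL^5\alpha\lesssim T^{-0.45}$ of each other. Choosing the sign of $\lambda$ to match $U$, we have $-\ln\tilde\nu=\lambda U+c$ on the support of $\tilde\nu$.

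We need these approximations on individual levels of $U$, which have tiny probability. Divide the blocks into two halves. Call $x$ *good* if $|\ln(\nu/\tilde\nu)|\le T^{-1/10}$ on each half, and *bad* otherwise.

**Lemma 9.** Let $P,P'\in\{\mu^\otimes,\nu,\tilde\nu\}$ and $m\in\mathbb Z$.

(a) Both $\sum_{U(x)=m}|P(x)-P'(x)|$ and $P(\text{bad},U=m)$ are $O(T^{-1/6}/s_U)$.

(b) $P(U=m)\lesssim1/s_U$, with a matching lower bound when $|m|\le s_U$.

(c) If $\lambda>0$, the number of bad $x$ with $-\ln\nu(x)\le t$ is $O(T^{-1/6}e^t(1+1/\lambda)/s_U)$.

*Proof.* Split a half into $\lceil L\rceil$ nearly equal groups of blocks. Each group's sum can be coupled with the corresponding binomial, independently and with failure probability at most $e^{-2}$. Some coupling succeeds except with probability $n^{-2}$. A union bound over groups shows that the half's sum has point probabilities $O(L^{3/2}/s_U)$.

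Now change $P$ into $P'$ one half at a time, applying this bound to the other half. This proves the first part of (a). A half is bad with probability $O(T^{-1/4})$, which proves the second part in the same way. Changing the laws of the $u_j$ into $\mathcal B_s$ proves (b).

For (c), also require each successful group to have $|\ln(\nu/\tilde\nu)|\le1$. Then $-\ln\nu$ on a half lies in any unit interval with probability $O(L^{3/2}(1+1/\lambda)/s_U)$. Count points as $\mathbb E_\nu[1/\nu]$, condition on the bad half, and sum over unit intervals below $t$. $\square$

**Claim 10 (Soundness).** If Step 4 accepts, then $f$ is within relative distance $O(\varepsilon')<\varepsilon$ of a halfspace.

*Proof.* Level $m$ of the support of $\tilde\nu$ has $e^{\lambda m+c}\tilde\nu(U=m)$ points, and $\tilde\nu$ is uniform on it. This support has $\mu$-probability $1-O(T^{-0.45})$, by a union bound over blocks.

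Let $V_1$ count its points in the top $T^7$ tested levels, and $V_2$ those in the next $T^7$. By Step 4 and Lemma 9(a), all but an $O(\varepsilon')$ fraction of each tested level lies in $A$. Hence $|A|=(1\pm O(\varepsilon'))V_1$ and $V_2\lesssim\varepsilon'V_1$.

Lemma 9(b) gives $V_2\asymp e^{-\lambda T^7}V_1$. Therefore $\lambda>0$, the lower levels contain $O(\varepsilon'V_1)$ points in total, and
$$|A|\asymp e^{\lambda\theta_U+c}(1+1/\lambda)/s_U.$$

Since $\nu$ is a product distribution, $H=\{-\ln\nu\le\lambda\theta_U+c+2T^{-1/10}\}$ is a halfspace. (Deterministic coordinates receive large weights.) Among good points, $H$ contains all levels up to $\theta_U$ and none above $\theta_U+4T^{-1/10}/\lambda$. These extra levels contain $O(T^{-1/10}|A|)$ points. By Lemma 9(a) and (c), bad points contribute a further $O(T^{-1/6}|A|)$. $\square$

### 4.3 Completeness

Let $A$ be smooth. Put $X_S=v\cdot x_S-\mathbb E_{\nu_v}v\cdot x_S$, with variance $\sigma_S^2$ under $\nu_v$, and let $\sigma=\sigma_{[n]}$. Each coordinate contributes at most 1 to the variance. Letting $t\to0$ in the definition of smoothness gives $2D\le\sigma^2\le n$. In particular $\nu_v(A)=1/2$, so $|\theta-\mathbb E_{\nu_v}v\cdot x|\lesssim L$ by Berry–Esseen.

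Call $x_S$ *central* if $|X_S|\le20\sqrt L\,\sigma_S$. Call $\theta-v\cdot x$ the *margin* of $x$.

**Lemma 11.** With probability $1-1/n$, every indexed set $S$ has the following properties. Here $\beta\in\{1/T,2/T\}$ is its sampling rate.

(a) $\sigma_S^2=(1\pm1/T)\beta\sigma^2$. Noncentral points have probability $O(n^{-10})$ under both $\nu_v$ and $\mu$.

(b) For intervals $I$ of length at most 1, $\nu_v(X_S\in I)=\Pr[N(0,\sigma_S^2)\in I]\pm D^{-1/4}/\sigma_S$.

(c) For central $x_S$, and for $I=[0,\infty)$ or an interval $I\subseteq[0,L]$ of length at least $D^{-1/8}$,
$$\mu(x_S,\ \text{margin}\in I)=(1\pm O(L/T))\,\nu_v(x_S)\int_Ie^{-t}dt.$$

*Proof.* Part (a) follows from Bernstein's inequality and $\mu\le4n\nu_v$. The coordinates with $|v_i|>20L$ are constant except with probability $n^{-19}$.

For (b), note that $\Psi_S$ is $n$-Lipschitz. Chernoff bounds on a net give $\Psi_S(t)\ge D^{1/4}$ for all $D^{-1/4}\le|t|\le D$. In that range, the characteristic function of $X_S$ is at most $e^{-\Psi_S(t)}$ in modulus. For smaller $|t|$, the standard third-moment bound puts it within $O(L\sigma_S^2|t|^3e^{-\sigma_S^2t^2/3})$ of the Gaussian one. The difference thus has integral $O(L/\sigma_S^2)$ over $[-D,D]$.

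The indicator of $I$ has a majorant and a minorant with Fourier support in $[-D,D]$ and $L^1$ error $O(1/D)$ [Vaa85]. So the error in (b) is $O(L/\sigma_S^2+1/(D\sigma_S))$. The same argument applies to $\bar S$.

For (c), observe that $\mu(x)$ is proportional to $\nu_v(x)e^{-\text{margin}}$ on $A$. Apply (b) to $\bar S$ on intervals of length about $D^{-1/8}$. For central $x_S$ and margins in $[0,L]$, the relevant Gaussian density is constant up to a factor $1\pm O(L/T)$. Larger margins contribute an $O(1/n)$ fraction. Normalizing gives the claim. $\square$

**Claim 12 (Completeness).** Smooth-Test accepts at the value of $s$ for which $\xi=\sigma/s_U\in(T^{-6}/2,T^{-6}]$.

*Proof.* We follow the steps in order.

*Indexes.* Each leaf is an interval of values of $X_S$. By Lemma 11, the gap between the 50% and 60% quantiles of a leaf being split has length $\gtrsim\sigma_S/M\gtrsim T^{-9}$. A sample between the 40% and 50% quantiles, with margin smaller than this gap, supplies a suitable context. This has probability $\gtrsim T^{-9}$, so all indexes are built.

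*Steps 1 and 2.* The average cell width within the central range is $O(\sqrt L\sigma_ST^3/s)=O(\sqrt L/T^3)$. A swap fails only if a margin is below the cell width, so the swap tests pass. By Lemma 11(c), joint cell probabilities are within a factor $1\pm O(L/T)$ of the product of the estimates. Hence $\chi^2\lesssim L^2/T^2\ll\alpha$.

*Step 3.* Take $u_j=\lfloor X_{S_j}/\xi\rfloor$, evaluated at a representative of the cell. The central range contains $O(s\sqrt L)$ multiples of $\xi$, so using a representative changes $u_j$ with probability $O(\sqrt L/T^3)$. By Lemma 11, the law of $u_j$ is within $d_H^2\lesssim L^2/T^2$ of $\mathcal B_s$. Apart from these errors, $u_1+u_j$ determines $\tau_j$ unless $X_{P_j}$ is within $2\xi$ of a cell boundary. That has probability $O(T^{-3})$. So the search succeeds.

*Step 4.* Whichever maps were found, apply Lemmas 8 and 9 with $\nu=\nu_v$. Under $\nu_v$, the variable $X_{S_j}$ is within 1 of a constant plus $\pm\lambda u_j$ with probability close to 1. Hence $|\lambda|\asymp\xi$, and one choice of sign makes $\lambda>0$.

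Lemma 11(b) for the complement of a block gives $|A|\asymp e^\theta Z_v/\sigma$. By Lemma 9(c), $\mu(\text{bad})\lesssim T^{-1/6}$. On good points the margin is $c'-\lambda U\pm2T^{-1/10}$ for a constant $c'$, and by Lemma 11(c) the margin is nearly exponential. Consequently $c'-\lambda\theta_U\asymp\varepsilon'$.

The three conditions now follow:

- $\nu_v(U\le\theta_U)$ is close to $\nu_v(A)=1/2$, so $|\theta_U|\le s_U/2$.
- Nearly all samples lie in the top $T^7$ levels, because $\lambda T^7\asymp T$.
- Every good point with $U\le\theta_U$ lies in $A$, so Lemma 9(a) and (b) give the last condition. $\square$

Claims 10 and 12 prove Proposition 6.

## 5 Testing with a system of classes

In this section $D$ is any integer at least $\max(L^2,1/\varepsilon,C_0)$. Set
$$\delta=D^{-2},\quad Q=D^6,\quad B=D^{30},\quad\eta=D^{-40},\quad\kappa=D^{410},\quad K=\kappa^3.$$
An event is *remote* if its probability is $e^{-\Omega(Q)}$. A union of $\mathrm{poly}(n,D)$ remote events is remote.

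A *class system* consists of at most $K^4$ disjoint classes $C\subseteq[n]$, each marked *bulk* or *exceptional*. All other coordinates are *discarded*. Each class has an integer size estimate $\hat n_C$. A bulk class also has a rate $p_C\le0.51$, with $k_C:=p_C\hat n_C\ge\kappa$. For exceptional classes put $k_C=1$. We require
$$\hat n_C=|C|(1\pm K^{-10}/\sqrt{k_C}).$$

A *class operation* does one of three things:

- it finds the classes of the ones of a sample;
- it draws a $p_C$-random subset of a bulk class; or
- it draws $k_C$ uniform members of a class.

For a halfspace, let $\bar v_C$ be the mean of $v$ on $C$. Put $r_i=v_i-\bar v_C$ on bulk classes and $r_i=0$ elsewhere. For a vector $g$ on the bulk coordinates, write $\sigma(g)^2=\sum_Cp_C(1-p_C)\sum_{i\in C}g_i^2$. The system *fits* the halfspace if the following hold.

- **(F1)** All $b_i\le0.51$. The discarded mass is at most $1/K$, and the exceptional mass is at most $K/D$.
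- **(F2)** Within an exceptional class, the $b_i$ agree up to a factor $1+O(K^{-3})$.
- **(F3)** Within a bulk class, $b_i=p_C(1\pm O(1/\kappa))$, and $b(C)=k_C\pm O(\sqrt{Dk_C})$.
- **(F4)** $\rho:=\sigma(r)$ satisfies $\rho^2\lesssim D$.

**Proposition 13.** Given any class system, Class-Test uses $D^{O(1)}$ calls and class operations. With probability $0.97$, it accepts a halfspace that the system fits, and rejects any $f$ that is $\varepsilon$-far from halfspaces.

### 5.1 Algorithmic ingredients

Let $\mathcal X$ be the subcube where the discarded coordinates vanish. Let $N(x)$ be the vector of class counts, and $\Omega_N\subseteq\mathcal X$ its level sets. Call $N$ *typical* if $|N_C-k_C|\le D^4\sqrt{k_C}$ on bulk classes and the exceptional counts sum to at most $K$. Let $\mathcal T$ be the union of the typical $\Omega_N$.

A *bulk fiber* fixes the exceptional coordinates and the bulk counts. An *exceptional fiber* fixes the bulk coordinates and the exceptional counts.

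A weight vector $W$ on $\mathcal X$, constant on each bulk class, is *moderate* if
$$|\pi(W_C)-p_C|\le\frac{p_CD^3}{\sqrt{k_C}}\ \text{ on bulk classes},\qquad\sum_{i\text{ exceptional}}\mathrm{sp}(W_i)\le K/4.$$
Under $\nu_W$ for such a $W$, the event $x\notin\mathcal T$ is remote.

**Volumes.** Increasing $m$ by one multiplies $\Pr[\mathrm{Bin}(m,p)=N]$ by $1+\frac{N-p(m+1)}{m+1-N}$. Classes of size below $K^{10}$ have exact estimates. So for typical $N$ and moderate class-constant $W$, using $\hat n_C$ in place of $|C|$ changes $|\Omega_N|e^{-W\cdot N}/Z_W$ by a factor $1\pm O(1/K)$.

The tester therefore knows all ratios among these $|\Omega_N|$ and $Z_W$ to that accuracy. It needs only these ratios, and the inequalities below absorb the errors.

**Seeds.** To *adjust* a point to given bulk counts, add or delete uniformly random ones in each bulk class. The *seed* $z$ of $x$ is its bulk part, adjusted to independent counts $M_C\sim\mathrm{Bin}(|C|,p_C)$.

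Suppose $x$ is uniform on a bulk fiber. Then $x$ and $z$ can be realized as two prefixes of a random ordering of each class. Thus $z$ has the product distribution with rates $p_C$. Given $z$, the point $x$ is obtained by adjusting back.

**Lemma 14.** Let $g$ sum to zero on each bulk class, and let $x$ be uniform on a bulk fiber in $\mathcal T$. Outside a remote event, $|g\cdot x-g\cdot z|\lesssim D^{-97}\sigma(g)+Q\|g\|_\infty$.

*Proof.* Outside a remote event, $|N_C-M_C|\le3D^4\sqrt{k_C}\le D^{-200}k_C$. Given the $M_C$, the points differ on uniform subsets of these sizes. Apply Bernstein's inequality using (T1). $\square$

**The probe.** Randomly partition the bulk coordinates into $B$ blocks. Draw $D^{20}$ samples $x^0$ with seeds $z^0$, ignoring those outside $\mathcal T$.

For each pair and each block $j$, define a function $F_j(y)$ as follows. Replace block $j$ of $z^0$ by $y$, adjust to the counts of $x^0$, and attach the exceptional coordinates of $x^0$. Then $F_j(y)$ is the probability that $f=1$ at the resulting point.

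For each $j$, select a pair whose estimate $m_j=\mathbb EF_j\pm\eta^2$ lies in $[1/4,3/4]$. On input $z$, estimate $\mathrm T_\eta F_j(z_j)$ by the average $\hat F_j$ of $Q/\eta^4$ fresh trials. Let $Y_j$ be $(\hat F_j-m_j)/\eta$, clipped to $[-Q,Q]$.

Estimate $s_j^2=\mathbb EY_j^2\pm\eta$ in advance. The probe *succeeds* if every block has a selected pair and every $s_j\ge0.1$. In that case put
$$G=-\sum_j\frac{Y_j}{s_j\sqrt B}.$$
Otherwise put $G=0$.

**Lemma 15.** For arbitrary $f$, a successful probe has the following properties.

(a) There is a vector $g$ with $\sigma(g)\lesssim1$ and $\|g\|_\infty\lesssim B^{-1/2}$ such that $G=g\cdot(z-\mathbb Ez)\pm O(D^{-13})$ outside a remote event.

(b) $\Pr[G\le t]=(1\pm O(\delta))\Phi(t)$ for $t\ge-D^2$, and $\mathbb Ee^{tG}\le2e^{t^2/2}$ for $|t|\le D^2$.

(c) For $t\ge-D^2$, we can sample $(z,G)$ conditioned on $G\le t$ at expected cost $D^{O(1)}$.

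*Proof.* The variance and the coefficients of $F_j^{=1}$ are at most 1 in absolute value. So $|F_j^{=1}|\le Q/2$ outside a remote event. Lemma 5 and Hoeffding's inequality then give $Y_j=F_j^{=1}\pm O(Q^2\eta)$ outside a remote event. This proves (a).

The independent summands of $G$ have size $O(D^{-9})$. Their total has mean $O(D^{-13})$ and variance $1\pm O(\eta)$. Now (T3) and a Taylor expansion give (b).

For (c), plain rejection works if $t\ge-1$. Otherwise sample the law tilted by $e^{tG}$, by rejection within each block. Keep the result with probability $e^{-t(G-t)}\mathbf 1[G\le t]$. By (b), it is kept with probability $\gtrsim1/|t|$. $\square$

### 5.2 The algorithm and its soundness

Let $\mathfrak m$ be counting measure on $x$, extended by the conditional law of $(z,G)$.

A *hypothesis* $h=(W,\gamma,\theta)$ has $W$ moderate and constant on all classes, and $0\le\gamma\le D$. We require $\gamma=0$ if the probe failed. Put $t(N)=(\theta-W\cdot N)/\gamma$. For $\gamma=0$, this is $+\infty$ when $W\cdot N\le\theta$ and $-\infty$ otherwise. Define
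$$H_h=\{x\in\mathcal T,\ t(N)\ge-D^2,\ G\le t(N)\},\qquad V_h=\sum_{N\text{ typical},\ t(N)\ge-D^2}|\Omega_N|\Phi(t(N)).$$
By Lemma 15, $\mathfrak m(H_h)=(1\pm O(\delta))V_h$. Call $h$ *admissible* if $e^\theta Z_W\le e^DV_h$.

> **Class-Test.**
>
> 1. Build the probe. Draw $K^5$ samples and compute their values $(N,G)$.
> 2. Consider the admissible $h$ for which $H_h$ contains a $1-D^{-3/2}$ fraction of the samples. Choose one that minimizes $V_h$ up to a factor $1+\delta$. Reject if there is none.
> 3. Draw $D^3$ points as follows. Choose $N$ in proportion to its term in $V_h$. Draw $z$ conditioned on $G\le t(N)$, adjust it to $N$, and choose the exceptional ones uniformly with the prescribed counts. Accept if at most an $\varepsilon/8$ fraction have $f=0$.

Step 3 samples normalized $\mathfrak m$ on $H_h$, up to a factor $1\pm O(\delta)$. The sets $H_h$ are intersections of a fixed set with two halfspaces in $(N,G)$. By uniform convergence, all their sample frequencies are accurate to within $\delta$.

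For moderate $W$, let $P_W$ be the law of $(x,z,G)$ when $x\sim\nu_W$.

**Lemma 16.** Let $W$ be moderate and $0\le\gamma\le D$. Let $U$ satisfy $\mathbb E_{P_W}e^{-2\gamma U}\le e^{O(D^2)}$, and put $H=\{W\cdot x+\gamma U\le\theta\}$.

(a) If $P_W(E)\le e^{-D^3}$, then $\mathfrak m(H\cap E)\le e^{-D^2}e^\theta Z_W$.

(b) Suppose $h=(W,\gamma,\theta)$ is a hypothesis and $|U-G|\le D^{-4}$ outside a remote event. Then $\mathfrak m(H\triangle H_h)\lesssim\delta V_h+e^{-D^2}e^\theta Z_W$.

*Proof.* We have $\mathfrak m(H\cap E)\le e^\theta Z_W\,\mathbb E_{P_W}[e^{-\gamma U}\mathbf 1_E]$. Cauchy–Schwarz gives (a).

For (b), let $E$ be the event that $x\notin\mathcal T$, or $|U-G|>D^{-4}$, or $G<1-D^2$. Applying (a) to both $U$ and $G$ disposes of $E$. Outside $E$, a disagreement requires $|G-t(N)|\le D^{-4}$ and $t(N)\ge\frac12-D^2$. By Lemma 15(b), this has conditional probability $O(\delta)\Phi(t(N))$. $\square$

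**Claim 17 (Soundness).** If Class-Test accepts, then $f$ is at relative distance less than $\varepsilon$ from a halfspace.

*Proof.* Steps 2 and 3 give $V_h\lesssim|A|$ and $\mathfrak m(A\triangle H_h)\le\varepsilon|A|/2$.

If the probe failed, take $U=0$. Otherwise split the vector $g$ of Lemma 15 into its class means $\bar g_C$ and the remainder $\tilde g$. Put
$$U=\tilde g\cdot x+\sum_C\bar g_C(M_C-p_C|C|).$$
Under $P_W$, this is a centered sum of independent terms of size $O(B^{-1/2})$, with variance $O(1)$. By Lemmas 14 and 15, it is within $D^{-4}$ of $G$ outside a remote event.

Lemma 16 and admissibility give $\mathfrak m(A\triangle H)<\varepsilon|A|$. The $M_C$ are independent of $x$, so some fixing of them preserves this inequality. After that fixing, $H$ is a halfspace in $\mathcal X$. Large weights on the discarded coordinates make it a halfspace in the cube. $\square$

### 5.3 Structural ingredients

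The first lemma lets us make weights constant on classes.

**Lemma 18.** Let $x$ be uniform on a fiber $\Omega$. On each class that varies in $\Omega$, clip $v$ to an interval of length at most $R$, obtaining $v'$. Suppose that:

- the expected number of ones at altered coordinates is at most $1/2$; and
- $\mathrm{Var}(v'\cdot x)\ge\xi R^2$, where $0<\xi\le1$.

Then for every $t$, the function $F=\mathbf 1[v\cdot x\le t]$ differs from the constant $\mathbf 1[\mathbb Ev'\cdot x\le t]$ with probability $O(\mathrm{Var}_\Omega(F)/\xi)$.

*Proof.* Let $Y=v'\cdot x-\mathbb Ev'\cdot x$. Apply (T1) to the ones or the zeros of each class, whichever are fewer. This gives $\mathbb EY^4\lesssim(\mathbb EY^2)^2+R^2\mathbb EY^2$. Unless $Y\equiv0$, Hölder's inequality yields
$$\Pr[Y\ge0]\ge\frac{(\mathbb EY^2)^2}{4\mathbb EY^4}\gtrsim\xi.$$

Order each class by $v$. Its subsets of a fixed size, compared as sorted lists, form a distributive lattice. Two events are increasing: that $Y\ge0$, and that no one of $x$ lies at a coordinate whose weight was raised. By FKG, $\Pr[v\cdot x\ge\mathbb Ev'\cdot x]\gtrsim\xi$. The opposite inequality has the same bound by symmetry.

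Thus $F$ equals the stated constant with probability $\gtrsim\xi$, which proves the lemma. $\square$

Assume from now on that the system fits the halfspace $A$. Let $R$ be the largest range of $v$ on a bulk class. Put
$$\delta_0=\frac1{|A|}\sum_{\text{bulk fibers }\Omega\subseteq\mathcal T}|\Omega|\,\mathrm{Var}_\Omega(f).$$
The second lemma says that if $r$ affects $f$, then all its coefficients are small.

**Lemma 19.** If $R>0$, then $\delta_0\lesssim(\rho^2/R^2+D)/\kappa$.

*Proof.* By Lemma 4(c), $R\lesssim L$. In a class $C$ attaining $R$, some extreme coordinate $i^*$ is at distance at least $R/2$ from the median. Let $S$ be the half of $C$ on the opposite side. Put $\iota=x_{i^*}$ if $i^*$ is heaviest, and $\iota=1-x_{i^*}$ if it is lightest. Define
$$m(x)=\theta-v\cdot x+\iota R/2,\qquad\Gamma=\{0\le m<R/2\}.$$

For $x\in\Gamma$, swapping $i^*$ with any $j\in S$ having $x_j\ne x_{i^*}$ changes $f$. By Lemma 4(b), all but $e^{-D}|A|$ points of $\Gamma$ have $\Omega(k_C)$ such $j$. Lemma 4(a) and (F3) then give $|\Gamma|\lesssim|A|/\kappa$.

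Let $F$ be $2m/R$ clipped to $[0,1]$, so that $F=f$ off $\Gamma$. The linear part of $-m$ has weights $v^\circ$, obtained by moving $v_{i^*}$ a distance $R/2$ toward the median. For $i$ in any bulk class $C'$, put
$$c_i=\frac1{|C'|R^2}\sum_{j\in C'}(v^\circ_i-v^\circ_j)^2\in[0,1].$$
Then $M:=c\cdot b\lesssim\rho^2/R^2+1$.

Apply (T2) to $F$. A swap changes $F$ by at most $2|v_i^\circ-v_j^\circ|/R$. If it changes $F$ at all, it has an endpoint in $\Gamma$ or changes $f$.

- Swaps of the first kind contribute $\lesssim\sum_{x\in\Gamma}c\cdot x\lesssim(M+D)|A|/\kappa$, by Lemma 4(b).
- Swaps of the second kind contribute $\lesssim M|A|/\kappa$, by Lemma 4(a).

Finally, $\mathrm{Var}_\Omega f\le2\mathrm{Var}_\Omega F+2\Pr_\Omega[\Gamma]$. $\square$

### 5.4 Completeness

It suffices to find an admissible $h^*$ with $\mathfrak m(A\triangle H_{h^*})\lesssim\delta|A|$. The hypothesis chosen in Step 2 then has volume at most $(1+O(\delta))|A|$. It also covers a $1-O(D^{-3/2})$ fraction of $A$, so Step 3 accepts.

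By (F1), (F3) and Lemma 4(b), $|A\setminus\mathcal T|\lesssim|A|/K$.

**Exceptional weights.** In each exceptional class, clip $v$ at its $\lceil|C|/4K\rceil$-th smallest and largest values. Let $W_C$ be the mean of the clipped weights. On exceptional fibers in $\mathcal T$, Lemma 18 applies with $\xi\gtrsim1/K$. Indeed, less than a $1/(2K)$ fraction of each class is altered, and at least a $1/(4K)$ fraction sits at each endpoint.

By (T2), Lemma 4(a) and (F2), these fibers satisfy $\sum|\Omega|\mathrm{Var}_\Omega f\lesssim|A|/K^2$. Replacing the exceptional weights by $W_C$ therefore gives a halfspace $A_1$ with
$$|(A\triangle A_1)\cap\mathcal T|\lesssim|A|/K.$$

Clipping increases $\sum_{i\in C}\mathrm{sp}(v_i)$ by at most a factor $1+1/K$, and averaging cannot increase it. By Lemma 4(c), the exceptional sum is $O(K/D)$. So the exceptional weights are moderate, and $\ln Z$ grows by at most 1.

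**Bulk weights.** By (F4) and Lemma 4(c), both $v_i$ and $\pi^{-1}(b_i)$ have root-mean-square distance $O(\sqrt{D/k_C})$ from $\bar v_C$. With (F3), this gives $\pi(\bar v_C)=p_C(1\pm O(\sqrt{D/k_C}))$. The same holds for the median, and for the mean after clipping around the median. All these choices of bulk weights are therefore moderate.

**Case 1: $\delta_0\le\delta$.** Clip every bulk class to within $R_0$ of its median. Choose $R_0\ge0$ minimal subject to $\sum_Cp_C\,\#\{\text{altered }i\in C\}\le1/4$, and let $W_C$ be the clipped mean.

If $R_0>0$, the coordinates at distance at least $R_0$ have total rate above $1/4$. A variance is at least half the mean squared distance from the median. So Lemma 18 applies on bulk fibers in $\mathcal T$ with $\xi\gtrsim1$.

Applying it to $A_1$ shows that $h^*=(W,0,\theta)$ has error $O(\delta|A|)$. The clipping increases $\ln Z$ by $O(1)$, so $e^\theta Z_W\lesssim n|A|$ and $h^*$ is admissible.

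**Case 2: $\delta_0>\delta$.** Put $u=r/\rho$. Lemma 19 gives $\|u\|_\infty\le D^{-200}$. We show below that the probe succeeds and that, outside a remote event,
$$G=u\cdot z\pm O(D^{-7}).\tag{1}$$

Granting this, take $W_C=\bar v_C$ on bulk classes and $h^*=(W,\rho,\theta)$. Convexity gives $e^\theta Z_W\lesssim n|A|$. By Lemma 14, Lemma 16(b) applies with $U=u\cdot x$, for which $H=A_1$. It follows that $V_{h^*}\asymp|A|$ and $\mathfrak m(A\triangle H_{h^*})\lesssim\delta|A|$, as required.

*Faithful pairs.* Let $U_j$ be the centered contribution of block $j$ to $u\cdot z$, with variance $\sigma_j^2$. By Chebyshev's inequality, with probability $0.999$ every $\sigma_j$ equals $(1\pm\eta^2)/\sqrt B$. On a bulk fiber write $A\cap\Omega=\{u\cdot x\le t_\Omega\}$. For a pair $(x^0,z^0)$ with $x^0\in\Omega$, put
$$w_j=\Big(t_\Omega-\sum_{l\ne j}U_l(z^0)\Big)\Big/\sigma_j.$$

Call the pair *faithful* if the following holds for each $j$. For a random $y$, the adjustment defining $F_j(y)$ changes the $u$-value by at most $\eta^2/\sqrt B$, outside a remote event.

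By Lemma 14 and Markov's inequality, unfaithfulness is remote under $P_{v-r}$. The vector $v-r$ is moderate and $Z_{v-r}\le Z_v$. Lemma 16(a) therefore shows that all pairs used by the probe are faithful with probability $0.999$.

For a faithful pair, Berry–Esseen gives $\mathbb EF_j=\Phi(w_j)\pm O(\eta^2)$. Thus $|w_j|\le1/2$ makes a pair eligible for block $j$, and any selected pair has $|w_j|\le0.7$.

*Eligible pairs are found.* Fibers with $t_\Omega>D^2$ contribute negligibly to $\delta_0$, by Bernstein's inequality. So do those with $t_\Omega<-D^2$, by Lemma 16(a). On the remaining fibers, (T3) and Lemma 14 give
$$\mathrm{Var}_\Omega f\lesssim\phi(t_\Omega),\qquad\Pr_\Omega\big[|w_j|\le\tfrac12,\ U_j\le-\sigma_j\big]\gtrsim\phi(t_\Omega)/\sqrt B.$$
The latter event implies $x\in A$ outside a remote event, and remote probabilities are far below $\phi(D^2)$. Summing over fibers, a sample is eligible for block $j$ with probability $\gtrsim\delta/\sqrt B=D^{-17}$. Hence $D^{20}$ samples serve all blocks with probability $0.999$.

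*The probe is accurate.* Given $z_j$, the value of $U_j$ after applying $\mathrm T_\eta$ is a sum of independent terms. Its mean is $\eta U_j(z)$. Writing $p_i$ for the rate of $i$, its variance is
$$(1-\eta^2)\sigma_j^2+(\eta-\eta^2)\sum_{i\in\text{block }j}u_i^2(1-2p_i)(z_i-p_i).$$
Outside a remote event, this variance is $(1\pm O(\eta^2))\sigma_j^2$ and $|U_j|\le Q\sigma_j/2$.

Faithfulness, Markov's inequality and Berry–Esseen now give, outside a remote event,
$$\mathrm T_\eta F_j(z_j)=\Phi(w_j-\eta U_j/\sigma_j)\pm O(\eta^2).$$
Therefore $Y_j=-\phi(w_j)U_j/\sigma_j\pm O(Q^2\eta)$. It follows that $s_j=\phi(w_j)\pm O(Q^2\eta)\ge0.1$, so the probe succeeds. Summing over blocks gives (1), since $\sqrt BQ^3\eta=D^{-7}$.

This proves Proposition 13. $\square$

## 6 Building the classes: Proofs of Theorems 1 and 2

### 6.1 Proof of Theorem 2

Take $D=\lceil\max(L^2,1/\varepsilon,C_0,\ln(1/p_{\min}))\rceil$. Estimate every $b_i$ to within $1/(10\kappa)$, and complement variables so that the estimates are at most $1/2$. Superadditivity and Pinsker's inequality give $\sum_i(b_i-1/2)^2\le D$.

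Coordinates whose estimates are within $1/\kappa$ of $1/2$ form one bulk class with $p_C=1/2$. The other $O(D\kappa^2)$ coordinates are exceptional singletons. If the bulk class has fewer than $2\kappa$ members, make them exceptional singletons too.

For a halfspace, (F1)–(F3) follow directly, and (F4) follows from Lemma 4(c). Class operations need no oracle calls. Proposition 13 finishes the proof. $\square$

### 6.2 Estimating small marginals on demand

Return to $T$ and $D$ from Section 4. If $n$ is at most a fixed power of $T$, then Theorem 1 follows from Theorem 2 with $p_{\min}=2^{-n}$. So assume that every fixed power of $T$ used below is at most $n^{0.01}$.

**Lemma 20.** Let $\omega,\beta$ be fixed negative powers of $T$. After $\sqrt n\,T^{O(1)}$ calls and complementing some variables, we either reject or obtain a function $i\mapsto\hat b_i\in[0,1/2]$. It is known explicitly except on a known set of *rare* coordinates. There it is at most $n^{-1/2}$ and costs $T^{O(1)}$ queries to evaluate.

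If $f$ is a halfspace, then with probability $0.99$:

- we do not reject, and all $b_i\le0.51$; and
- $\hat b_i=(1\pm O(\omega))b_i$ outside a set $\mathcal O$ of rare coordinates with $\sum_{\mathcal O}(b_i+\hat b_i)\le\beta$.

*Proof.* Let $\beta_0=\beta\omega^2/L^4$ and $b_*=1/(\Gamma\sqrt n)$, where $\Gamma$ is a large power of $T$ chosen last. Draw $O(L/(\omega^2b_*))$ samples, and complement variables so that all frequencies are at most $1/2$. Use frequencies of at least $b_*$ as the estimates. The other coordinates are rare, and have $b_i\le2b_*$. From now on, reject if a sample has more than $\sqrt n$ rare ones. By Lemma 4(b), this is harmless for halfspaces.

Let $P$ be a set of rare coordinates. A *$P$-context* is $y=x-e_j$, where $x$ is a sample and $j\in P$ is one of its ones. It *accepts* $i$ if $y_i=0$ and $f(y+e_i)=1$. Write $P_y$ for the accepted part of $P$.

A *random* $P$-context comes from a uniformly random such pair $(x,j)$. It can be generated by rejection, because samples have $O(b(P)+L)$ ones in $P$.

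Start with $E$ equal to the set of rare coordinates, and repeat the following round.

1. If the estimated mass of $E$ is below $2\beta_0$, assign $\hat b=0$ on $E$ and stop. Otherwise put $P=E$.
2. Draw a panel of uniform members of $P$, large enough to estimate acceptance fractions to within $\omega$. Draw $J=\lceil L^3/\beta_0\rceil$ samples. Call one of their $P$-contexts *strict* if it rejects at least a $2\omega$ fraction of the panel. Estimate $b(P_y)$ for $\Theta(L)$ randomly chosen strict contexts. If some estimate is at least $2\beta_0$, replace $P$ by that $P_y$ and repeat this step.
3. Estimate $\bar b=b(P)/|P|$ to relative error $\omega$, and draw $\Theta(L/\omega^2)$ random $P$-contexts. Let $\hat q(i)$ be the fraction accepting $i$. Each $i\in E$ with $\hat q(i)\ge1/2$ leaves $E$. It receives $\hat q(i)$ times the estimate of $\bar b$, capped at $3b_*$.

The sets are stored implicitly, through their defining contexts. We always have $b(P)\ge\beta_0$, so $|P|\ge\beta_0/(2b_*)$. Step 2 repeats $O(L/\omega)$ times, and we will see that there are $O(L)$ rounds. So the rounds use $T^{O(1)}$ samples and $(\sqrt n/\Gamma)T^{O(1)}$ uniform coordinates, with exponents independent of $\Gamma$.

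Consequently, except with probability $T^{O(1)}/\Gamma^2$, no context is ever tested on a coordinate that it contains. The rare coordinates occurring in contexts have total $(b+\hat b)$-mass $T^{O(1)}/\Gamma^2$, and we put them in $\mathcal O$. We may thus analyze acceptance as the condition $v_i\le\theta-v\cdot y$. Then $P$ is an initial segment of $E$ in order of weight.

By Lemma 4(a), a random $P$-context accepts $i$ with probability
$$q(i)=\sum_{j\in P}\min(b_i,b_j)\Big/b(P),\tag{2}$$
up to a negligible error from the event $x_i=1$. In particular $q(i)\ge b_i/\max_Eb$. Each round therefore multiplies $\max_Eb$ by at most $0.6$, which bounds the number of rounds.

When Step 2 ends, we claim that $\Lambda=\{j\in P:b_j>(1+10\omega)\bar b\}$ has mass $O(\beta_1)$, where $\beta_1=\beta_0L^2/\omega$. Suppose not. Choose $\Lambda'\subseteq\Lambda$ of mass $\Theta(\beta_1)$, lying after the first $3\beta_0$ of mass.

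A context arising from $j\in\Lambda'$ accepts mass at least $3\beta_0$. On average it accepts at most a $1-8\omega$ fraction of $P$, so it is strict with probability $\gtrsim\omega$. Samples have $O(L)$ ones in $\Lambda'$, so $\Omega(J\beta_0L)$ such strict contexts appear.

In contrast, contexts accepting mass below $3\beta_0$ arise only from the first $3\beta_0$ of mass, and number $O(J\beta_0)$. So most strict contexts would have let Step 2 continue, a contradiction.

There are now two cases.

- If $b(P)\le\beta_1/\omega$, put $P$ in $\mathcal O$. For $i\in E\setminus P$, equation (2) gives $q(i)\bar b=b_i$.
- Otherwise put $\Lambda$ in $\mathcal O$. The average of $|b_j-\bar b|$ over $P$ is $O(\omega\bar b)$. So $q(i)\bar b=b_i\pm O(\omega\bar b)$ for $i\in E\setminus\Lambda$.

In both cases the values assigned outside $\mathcal O$ are accurate. Equation (2) also gives $\hat b_i\lesssim b_i$ for the assigned coordinates. Adding the final $E$ to $\mathcal O$, its total mass is $O(L\beta_1/\omega)\le\beta$. $\square$

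### 6.3 Proof of Theorem 1

Apply Lemma 20 with $\omega=K^{-3}$ and with $\beta$ a sufficiently small power of $1/K$.

**The class system.** Divide $[K^{-6}/n,1/2]$ into $O(\kappa L)$ bands of ratio $1+1/\kappa$. Group the coordinates by the band containing $\hat b_i$, keeping rare and explicit coordinates separate. Discard coordinates below all bands. For a rare group at level $p$, estimate its size using $npK^{30}$ uniform coordinates. Then treat each group as follows.

- If $p\hat n_C\ge2\kappa$, it is a bulk class. Let $p_C$ be its average count in $K$ samples, divided by $\hat n_C$. Reject unless $p_C=(1\pm0.01)p$.
- Otherwise, subdivide it into bands of ratio $1+K^{-3}$, and estimate their sizes in the same way. Discard those with $p\hat n_C<K^{-6}$, and make the others exceptional classes.

For every $f$, Chernoff bounds show that this is a class system. Each class operation costs $\sqrt n\,T^{O(1)}$ queries, since rare classes have $np\lesssim\sqrt n$.

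The final tester runs Smooth-Test, and separately runs this construction followed by Class-Test. It accepts if either accepts. The complexity bound and soundness follow from Propositions 6 and 13. Smooth halfspaces are accepted by Proposition 6.

**Halfspaces that are not smooth.** After the preprocessing of Lemma 20, we draw $K^{O(1)}$ samples. We also draw $npK^{O(1)}$ uniform coordinates for each rare class at level $p$. These exponents do not depend on $\beta$. So, except with probability $\beta K^{O(1)}$, no sample contains an element of $\mathcal O$ and no draw for a class returns one. We may therefore analyze the execution in which $\mathcal O$ is discarded.

In that execution, the exceptional mass is $O(\kappa^2L)$ and the discarded mass is $O(K^{-2})$. Together with Lemma 4(b), this gives (F1)–(F3).

It remains to prove (F4). Let $C'=\{i\in C:|\Delta_i|\le1/\kappa\}$. On this set, $v$ has range $O(1/\kappa)$. For $|t|\le D$,
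$$\sum_{i\in C'}(1-\cos tv_i)\ \ge\ |C'|\Big(1-\big|\mathbb E_{i\in C'}e^{itv_i}\big|\Big)\ \gtrsim\ t^2\sum_{i\in C'}(v_i-\bar v_{C'})^2.$$
Choose $t$ witnessing that $A$ is not smooth. Then $\sum_Cp_C\sum_{C'}(v_i-\bar v_{C'})^2\lesssim D$.

Each remaining bulk coordinate lies within $O(|\Delta_i|)$ of $\bar v_{C'}$, where we use $\pi^{-1}(p_C)$ if $C'$ is empty. By Lemma 4(c), these coordinates contribute $O(L^2)$. Hence $\rho^2\lesssim D$.

The system therefore fits $A$, and Class-Test accepts by Proposition 13. In every case, the total error probability is below $1/10$. $\square$

## References

- [BLR93] M. Blum, M. Luby, R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *JCSS*, 1993.
- [Bou80] J. Bourgain. Walsh subspaces of $L^p$-product spaces. *Séminaire d'Analyse Fonctionnelle*, 1979–80.
- [CDH+25] X. Chen, A. De, Y. Huang, Y. Li, S. Nadimpalli, R. Servedio, T. Yang. Relative-error monotonicity testing. *SODA*, 2025.
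- [CDH+26a] X. Chen, A. De, Y. Huang, S. Nadimpalli, R. Servedio, T. Yang. Halfspaces are hard to test with relative error. *SODA*, 2026. arXiv:2511.06171.
- [CDH+26b] X. Chen, A. De, Y. Huang, S. Nadimpalli, R. Servedio, T. Yang. Sublinear-query relative-error testing of halfspaces. arXiv:2604.01557.
- [CFS13] L. Chen, X. Fang, Q.-M. Shao. From Stein identities to moderate deviations. *Ann. Probab.*, 2013. arXiv:0911.5373.
- [DDS15] A. De, I. Diakonikolas, R. Servedio. Learning from satisfying assignments. *SODA*, 2015.
- [DKW18] C. Daskalakis, G. Kamath, J. Wright. Which distribution distances are sublinearly testable? *SODA*, 2018.
- [DS87] P. Diaconis, M. Shahshahani. Time to reach stationarity in the Bernoulli–Laplace diffusion model. *SIAM J. Math. Anal.*, 1987.
- [GGR98] O. Goldreich, S. Goldwasser, D. Ron. Property testing and its connection to learning and approximation. *JACM*, 1998.
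- [HM13] A. Harrow, A. Montanaro. Testing product states, quantum Merlin–Arthur games and tensor optimization. *JACM*, 2013.
- [Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- [Kwa87] S. Kwapień. Decoupling inequalities for polynomial chaos. *Ann. Probab.*, 1987.
- [MORS10] K. Matulef, R. O'Donnell, R. Rubinfeld, R. Servedio. Testing halfspaces. *SIAM J. Comput.*, 2010.
- [Vaa85] J. Vaaler. Some extremal functions in Fourier analysis. *Bull. AMS*, 1985.
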